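\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{cor}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\title{Termination of the Bisection Method for the Inverse Problem\\ within Gradual Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted gradual semantics turns the initial weights of arguments into acceptability degrees, and the inverse problem asks for weights which produce a desired outcome. The first algorithm for this problem fixes a target degree for each argument, and then repeatedly uses bisection to move one argument onto its target. Each such step disturbs other arguments, and whether the process ends was left unproved. We show that, with the targets and weight ranges of the original algorithm and sufficiently accurate bisections, it reaches any given tolerance on every attack graph, whichever off-target argument is selected at each step. This holds for the weighted max-based, card-based and h-categorizer semantics. It extends to all achievable positive targets for the first two semantics, and also for the third if the attack graph has spectral radius at most $2$. Both h-categorizer results are sharp: the constant $2$ cannot be raised, and the original targets cannot be multiplied by any constant above $1$. Finally, the strategy of selecting the largest error can run forever. It does so for a suitable target and starting weights under the h-categorizer semantics, and for the standard targets under a non-convex argumentation kernel.
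\end{abstract}

\section{Introduction}

Abstract argumentation represents a debate as a directed graph of arguments and attacks. A \emph{weighted gradual semantics} starts from an initial weight for each argument, and discounts it by the strength of the argument's attackers to obtain an \emph{acceptability degree}. Prominent examples are the weighted max-based, card-based and h-categorizer semantics \cite{amgoud}. In the \emph{inverse problem}, a preference ordering over the arguments is given, and weights which induce it are sought.

Oren et al.\ \cite{numerical} proposed to convert the ordering into target degrees, and then to correct one weight at a time by bisection. They evaluated five strategies for selecting the next argument, and reported that they could not prove any of them correct. The follow-up paper \cite{analytic} introduced \emph{argumentation kernels}, extended the construction of targets to these, and proved continuity and (for the h-categorizer) monotonicity. These properties justify a single bisection. It then avoided the iteration altogether by giving a formula for the weights. Later work has generalised and applied this formula \cite{libman,eliciting}, and has related the inverse problem to explanation \cite{kampik}.

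We ask \emph{for which graphs and targets the sequence of bisections comes to an end}. To our knowledge, no guarantee or counterexample has been given for any strategy. The formula does not make the question obsolete, since it requires the attack relation and the kernels, while a bisection only requires observing the degree of one argument. The method therefore also describes a debate in which each proponent adjusts their own argument until it attains the degree they want.

Our results are as follows. The first two hold for every selection strategy, provided that each bisection is sufficiently accurate.
\begin{itemize}
\item For convex kernels of spectral radius at most $2$, the method terminates for every achievable positive target (Theorem \ref{th:radius}). This covers the max-based and card-based semantics on all graphs.
\item For all convex kernels, it terminates for the targets of \cite{analytic}, if no starting weight exceeds the target of a strictly preferred argument (Theorem \ref{th:separated}). This covers the h-categorizer on all graphs, with the targets and weight ranges of \cite{numerical}. For exact steps organised in rounds, we also obtain a geometric rate (Proposition \ref{prop:rate}).
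\item Under the h-categorizer, the method can run forever once the spectral radius is allowed to exceed $2$, or once those targets are scaled by any factor above $1$ (Theorem \ref{th:sharp}).
\item Selecting the largest relative error, the only strategy which always succeeded in the experiments of \cite{numerical}, can also run forever. This happens for one target and an open set of starting weights on an h-categorizer graph with $16$ arguments (Theorem \ref{th:greedy}). With a non-convex kernel it happens for the targets of \cite{analytic} themselves (Example \ref{ex:median}).
\end{itemize}

These questions differ from that of the convergence of a semantics for fixed weights \cite{pu,mossakowski}, which always holds in our setting. In numerical terms, the method is a nonlinear relaxation scheme, and our idea of enclosing a run in a box comes from the theory of asynchronous iterations \cite{chazan,bertsekas}. The usual criterion of diagonal dominance does not apply directly, however. In logarithmic coordinates it holds for the map from degrees to weights, whereas the method relaxes the inverse of this map. Moreover, a strategy may neglect some arguments forever.

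Section \ref{sec:background} describes the semantics and the method. Section \ref{sec:envelopes} reduces termination to a finite system of inequalities, which we analyse in Section \ref{sec:termination}. Section \ref{sec:failure} contains the counterexamples, and Section \ref{sec:conclusion} lists some open questions.

\section{Background}\label{sec:background}

Let $\langle\A,\D\rangle$ be an attack graph with $\A=\{a_1,\dots,a_n\}$, and let $\Att(a_i)$ be the set of attackers of $a_i$. We write $x\preceq x'$ for the coordinatewise order, and call a vector positive if all of its coordinates are.

\begin{definition}[Kernel \cite{analytic}]
An \emph{argumentation kernel} is a continuous function $\varphi_i\colon[0,\infty)^n\to[0,\infty)$ which is monotonic with respect to $\preceq$ and satisfies $\varphi_i(tx)=t\varphi_i(x)$ for $t\ge0$. Given kernels $\varphi=(\varphi_1,\dots,\varphi_n)$, we set
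\[
y_i(x)=1+\varphi_i(x),\qquad k(x)_i=x_i\,y_i(x),\qquad d_i=\varphi_i(1,\dots,1).
\]
\end{definition}

Kernels are defined on $[0,1]^n$ in \cite{analytic}, and we have extended them by homogeneity. By \cite[Section 3]{analytic}, for each $w\in[0,1]^n$ the equation $k(x)=w$ has a unique solution $x=h(w)$ in $[0,1]^n$, and $h$ is continuous. The vector $h(w)$ lists the acceptability degrees. We let the weight $w_i$ range over $(0,\kappa_i]$, where the \emph{cap} $\kappa_i\le1$ equals $1$ unless stated otherwise.

\begin{example}\label{ex:semantics}
Write $n_i=|\Att(a_i)|$, and set $\varphi_i=0$ if $n_i=0$. The three semantics of \cite{amgoud} arise as follows.
\begin{itemize}
\item The max-based semantics $\sigma_{MB}$ has $\varphi_i(x)=\max_{a_j\in\Att(a_i)}x_j$, so $d_i\le1$.
\item The h-categorizer semantics $\sigma_{HC}$ has $\varphi_i(x)=\sum_{a_j\in\Att(a_i)}x_j$, so $d_i=n_i$.
\item For positive weights, the card-based semantics $\sigma_{CB}$ is given by $x_i=w_i/(1+n_i+\frac1{n_i}\sum_{a_j\in\Att(a_i)}x_j)$. After dividing $w_i$ by $1+n_i$, it has the kernel $\frac{1}{n_i(1+n_i)}\sum_{a_j\in\Att(a_i)}x_j$ and the cap $\kappa_i=\frac1{1+n_i}$, so $d_i\le\frac12$.
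\end{itemize}
All of these kernels are convex, as are those based on $L^p$-norms with $p\ge1$.
\end{example}

A \emph{target} is a positive vector $x^*$ which is achievable, meaning that $k(x^*)\preceq\kappa$. Suppose that a preference ordering has classes $Ar_0,Ar_1,\dots$, from most to least preferred, and fix $\zeta>0$. The \emph{minimal upper bounds} of \cite[Algorithm 2]{analytic} give each member of $Ar_s$ the target
\begin{equation}\label{eq:mub}
\mu_s=\frac{\mu_{s-1}}{1+\max_{a_i\in Ar_s}d_i+\zeta},\qquad \mu_{-1}=1 .
\end{equation}
For $\sigma_{HC}$ these are the targets of \cite{numerical}. For $\sigma_{MB}$ and $\sigma_{CB}$ that paper uses slightly different recursions. These give $x_i^*\le1/(2+\zeta)$ and $x_i^*\le1/(2+n_i+\zeta)$ respectively, and so are achievable as well.

\begin{definition}[The bisection method]\label{def:method}
Fix a target $x^*$. For current weights $w$ and degrees $x=h(w)$, the \emph{error} of $a_i$ is $|x_i/x_i^*-1|$, and $a_i$ is \emph{blocked} if $w_i=\kappa_i$ and $x_i<x_i^*$.
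\begin{itemize}
\item An \emph{$\eta$-accurate step} on $a_i$ changes only $w_i$, and leaves $a_i$ blocked or with error at most $\eta$. It is \emph{exact} if $\eta=0$.
\item A \emph{run with tolerance $\eps$} is a sequence of steps, each performed on an unblocked argument whose error exceeds $\eps$.
\item The method is \emph{reliable} for $x^*$ and starting weights $w^{(0)}$ if for each $\eps>0$ there is an $\eta>0$ such that every run of $\eta$-accurate steps from $w^{(0)}$ with tolerance $\eps$ is finite.
\end{itemize}
\end{definition}

Reliability concerns all ways of choosing among the eligible arguments. These include the five strategies of \cite{numerical}: most preferred, least preferred, largest error, smallest error and random. The next lemma shows that the definitions behave as intended. Part (a) is proved for $\sigma_{HC}$ in \cite{analytic}. For general kernels it follows from a standard scaling argument (cf.\ \cite{thompson}).

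\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item For positive weights, $h(w)_i$ is strictly increasing in $w_i$. There is a unique exact step on $a_i$, and the weights and degrees after it satisfy $w_i=\min\{\kappa_i,x_i^*y_i(x)\}$.
\item If a run with tolerance $\eps$ cannot be continued, then all errors are at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w'$ be obtained by increasing $w_i$, and put $x=h(w)$ and $x'=h(w')$. Then $x\neq x'$, so $\lambda=\max_j\max\{x_j/x_j',x_j'/x_j\}>1$. Monotonicity and homogeneity give $y_j(x)<\lambda y_j(x')$ and $y_j(x')<\lambda y_j(x)$ for all $j$. Thus $x_j=\lambda x_j'$ would imply $w_j>w_j'$, which is impossible. Hence $x_j'=\lambda x_j$ for some $j$. This implies $w_j'>w_j$, so $j=i$. The remaining claims follow from continuity, $h(w)_i\le w_i$ and $w_i=x_iy_i(x)$.

(b) Every unblocked argument has error at most $\eps$, so $x\preceq(1+\eps)x^*$. A blocked $a_i$ then satisfies $x_i^*>x_i=\kappa_i/y_i(x)\ge\kappa_i/((1+\eps)y_i(x^*))\ge x_i^*/(1+\eps)$.
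\end{proof}

\section{Envelopes of Infinite Runs}\label{sec:envelopes}

In an infinite run the degrees oscillate within some box. If $y_i$ varies by a factor $R_i$ and the weight of $a_i$ settles, then $x_i$ varies by at most $R_i$. If the weight keeps being adjusted, then it may be chosen under the strongest attack and used under the weakest, or vice versa, so $x_i$ may vary by $R_i^2$. The following definition records the two cases.

\begin{definition}[Envelope]
For vectors $0\preceq l\preceq u$, put $R_i=y_i(u)/y_i(l)$. The pair $(l,u)$ is an \emph{envelope} if $l$ is positive and, for every $i$, we have $u_iy_i(l)\le1$ and at least one of
\[
\text{(F)}\quad u_i/l_i\le R_i,
\qquad\qquad
\text{(A)}\quad x_i^*/R_i\le l_i\le u_i\le x_i^*R_i .
\]
An envelope is \emph{proper} if $l\ne u$.
\end{definition}

In both cases $u_i/l_i\le R_i^2$. Hence a proper envelope has $R_i>1$ for some $i$.

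\begin{lemma}\label{lem:envelope}
If the method is not reliable for $x^*$ and $w^{(0)}$, then a proper envelope $(l,u)$ exists. If, in addition, a vector $c$ satisfies $w^{(0)}\preceq c$ and $x_i^*(1+d_i)<c_i$ for all $i$, then we can take $u\preceq c$.
\end{lemma}

\begin{proof}
There is an $\eps>0$ for which infinite runs of $\eta$-accurate steps exist for every $\eta>0$. Take such a run with $\eta<\min\{\eps,\frac12\}$. Immediately after a step on $a_i$ we have
\begin{equation}\label{eq:step}
\min\{\kappa_i,(1-\eta)x_i^*y_i(x)\}\le w_i\le(1+\eta)x_i^*y_i(x).
\end{equation}
Let $l,u$ be the coordinatewise lower and upper limits of the degrees along the run, and let $\underline w,\overline w$ be those of the weights. By \eqref{eq:step}, $w_i$ never falls below $\min\{w_i^{(0)},x_i^*/2\}$. As $x_i\ge w_i/(1+d_i)$, the vector $l$ has a positive lower bound independent of $\eta$. Since $y_i$ is monotonic and continuous,
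\[
\underline w_i/y_i(u)\le l_i\le u_i\le\overline w_i/y_i(l).
\]
This gives $u_iy_i(l)\le1$, and it gives (F) if $\underline w_i=\overline w_i$. Otherwise $a_i$ is selected infinitely often and $\underline w_i<\kappa_i$. Then \eqref{eq:step} yields $\underline w_i\ge(1-\eta)x_i^*y_i(l)$ and $\overline w_i\le(1+\eta)x_i^*y_i(u)$, so that
\[
(1-\eta)x_i^*/R_i\le l_i\le u_i\le(1+\eta)x_i^*R_i .
\]

Now let $a_i$ be any argument selected infinitely often. A step on $a_i$ which leaves it unblocked moves $x_i$ by at least $(\eps-\eta)x_i^*$. If a step leaves it blocked, then it can next be selected only when $x_i>(1+\eps)x_i^*$, and that next step moves $x_i$ by at least $(\eps-\eta)x_i^*$. Hence $\max_i(u_i-l_i)/x_i^*\ge\eps-\eta$.

Finally, let $\eta\to0$ along a sequence for which $(l,u)$ converges. All of the conditions above are closed, so the limit is a proper envelope. Under the additional hypothesis, \eqref{eq:step} shows that $x\preceq w\preceq c$ throughout the run once $\eta$ is small, and so $u\preceq c$.
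\end{proof}

To rule out proper envelopes we need a measure of oscillation which behaves well under attacks. We use the squared Hellinger distance $(\sqrt u-\sqrt l)^2$ for degrees, and the increasing function
\[
\Psi(R)=(R-1)^2/R\qquad(R\ge1)
\]
for the ratios $R_i$. The two are linked by the identity $(\sqrt{tR}-\sqrt{t/R})^2=t\,\Psi(R)$, and by the inequality
\begin{equation}\label{eq:scalar}
\Psi\Big(\frac{1+U}{1+L}\Big)=\frac{(U-L)^2}{(1+U)(1+L)}\le\big(\sqrt U-\sqrt L\big)^2\qquad(0\le L\le U).
\end{equation}
The latter holds because $(1+U)(1+L)-(\sqrt U+\sqrt L)^2=(1-\sqrt{UL})^2$.

\begin{lemma}\label{lem:hellinger}
Let $\varphi_i$ be convex, and let $0\preceq l\preceq u$ with $u$ positive. There is a vector $g\succeq0$ with $g\cdot u=\varphi_i(u)$ and $g\cdot z\le\varphi_i(z)$ for all $z\succeq0$. It satisfies $\sum_jg_j\le d_i$,
\[
R_i\le\frac{1+g\cdot u}{1+g\cdot l}\qquad\text{and}\qquad\Psi(R_i)\le\sum_jg_j\big(\sqrt{u_j}-\sqrt{l_j}\big)^2 .
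\]
\end{lemma}

\begin{proof}
Let $g$ be a subgradient of $\varphi_i$ at the interior point $u$. Monotonicity gives $g\succeq0$. Homogeneity gives $g\cdot u=\varphi_i(u)$, and the subgradient inequality then reads $g\cdot z\le\varphi_i(z)$. Taking $z=(1,\dots,1)$ and $z=l$ proves the next two claims. For the last, apply \eqref{eq:scalar} with $U=g\cdot u$ and $L=g\cdot l$, and note that $\sqrt{UL}\ge\sum_jg_j\sqrt{u_jl_j}$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Termination}\label{sec:termination}

We give one condition on the kernels and one on the target. Either is sufficient for convex kernels.

\subsection{Kernels of Small Spectral Radius}

Define the \emph{spectral radius} of $\varphi$ as
\[
r(\varphi)=\sup\{\lambda\ge0:\varphi(v)\succeq\lambda v\text{ for some non-zero }v\succeq0\}.
\]
By considering a largest coordinate of $v$, we see that $r(\varphi)\le\max_id_i$. For $\sigma_{HC}$, $r(\varphi)$ is the spectral radius of the adjacency matrix, by the Collatz--Wielandt formula \cite[Section 8.3]{horn}.

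\begin{theorem}\label{th:radius}
If the kernels are convex and $r(\varphi)\le2$, then the method is reliable for every target and all starting weights.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{lem:envelope} provides a proper envelope $(l,u)$. Put
\[
z_j=\Psi(R_j),\qquad t_j=u_j/R_j,\qquad v_j=z_j^{3/2}/y_j(u),
\]
so that $v\ne0$. From $l_j\ge u_j/R_j^2$ we get $(\sqrt{u_j}-\sqrt{l_j})^2\le t_jz_j$. From $u_jy_j(l)\le1$ we get $t_j\le1/y_j(u)$, and hence $t_jz_j^{3/2}\le v_j$.

Fix $i$ with $z_i>0$, and take $g$ from Lemma \ref{lem:hellinger}. Then $z_i\le\sum_jg_jt_jz_j$. In particular some $j$ has $g_j>0$ and $R_j>1$, so $g\cdot t<g\cdot u$. It follows that $2\sqrt{g\cdot t}\le1+g\cdot t<y_i(u)$. By H\"older's inequality,
\[
z_i^{3/2}\le\sqrt{g\cdot t}\;\sum_jg_jt_jz_j^{3/2}<\frac{y_i(u)}2\;g\cdot v\le\frac{y_i(u)}2\,\varphi_i(v).
\]
Thus $\varphi_i(v)>2v_i$ whenever $v_i>0$. This gives $r(\varphi)>2$, a contradiction.
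\end{proof}

The theorem applies to $\sigma_{MB}$ and $\sigma_{CB}$ on every graph. Under $\sigma_{HC}$ it applies, for instance, to acyclic graphs, to graphs in which each argument has at most two attackers, and to graphs in which each argument attacks at most two arguments.

\subsection{Minimal Upper Bounds}

The recursion \eqref{eq:mub} was designed to make the targets achievable. We show that it also forces termination. For a target $x^*$, define the \emph{ceiling} of $a_i$ as
\[
c_i=\min\big(\{1\}\cup\{x_j^*:x_j^*>x_i^*\}\big),
\]
and call $x^*$ \emph{separated} if $x_i^*(1+d_i)<c_i$ for all $i$. The targets \eqref{eq:mub} are separated, with $c_i=\mu_{s-1}$ for $a_i\in Ar_s$.

\begin{theorem}\label{th:separated}
If the kernels are convex and $x^*$ is separated, then the method is reliable for all starting weights $w^{(0)}\preceq c$.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{lem:envelope} provides a proper envelope with $u\preceq c$. Call $j$ \emph{active} if it satisfies (A), and \emph{frozen} if it does not. Let $[l_j',u_j']$ be $[x_j^*/R_j,x_j^*R_j]$ for active $j$, and $[l_j,u_j]$ for frozen $j$. In both cases it contains $[l_j,u_j]$. Put $\theta_j=u_j'/l_j'$ and $\delta_j=(\sqrt{u_j'}-\sqrt{l_j'})^2$. Then
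\[
\theta_j=R_j^2,\quad\delta_j=x_j^*\Psi(R_j),\quad x_j^*\le u_j'\quad(j\text{ active}),
\qquad\quad
\theta_j\le R_j,\quad u_j'\le c_j\quad(j\text{ frozen}).
\]
Say that $i$ \emph{dominates} $j$ if $u_i'\ge u_j'$ and $\theta_i>\theta_j$.

We first associate a single index with each member of the non-empty set $I=\{i:R_i>1\}$. For $i\in I$, take $g$ from Lemma \ref{lem:hellinger}, and let $G=\sum_jg_j\in(0,d_i]$. Then
\[
R_i\le\frac{1+g\cdot u'}{1+g\cdot l'}=\frac{\sum_jg_j(1+Gu_j')}{\sum_jg_j(1+Gl_j')}\le\max_j\frac{1+Gu_j'}{1+Gl_j'}\le\max_j\frac{1+d_iu_j'}{1+d_iu_j'/\theta_j}.
\]
Let $\pi(i)$ be an index attaining the last maximum, taken over all $j\in\{1,\dots,n\}$. The last fraction is non-decreasing in $u_j'$ and strictly increasing in $\theta_j$, so no index dominates $\pi(i)$. When this fraction exceeds $1$, it is less than $\theta_j$. Together with \eqref{eq:scalar}, this gives
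\begin{equation}\label{eq:pi}
\theta_{\pi(i)}>R_i\qquad\text{and}\qquad d_i\,\delta_{\pi(i)}\ge\Psi(R_i).
\end{equation}
In particular $\theta_{\pi(i)}>1$, so $\pi$ maps $I$ into itself and has a cycle $C$. Since $x_i^*d_i<1$, we also obtain
\begin{equation}\label{eq:increase}
\delta_i\le x_i^*d_i\,\delta_{\pi(i)}<\delta_{\pi(i)}\qquad\text{for active }i\in I.
\end{equation}
Hence $C$ contains a frozen index. Let $j$ be a frozen index of $C$ for which $R_j$ is largest.

We claim that every $i$ in the sequence $\pi(j),\pi^2(j),\dots$ satisfies
\begin{equation}\label{eq:claim}
\theta_i>R_j\qquad\text{and}\qquad d_j\,\delta_i\ge\Psi(R_j).
\end{equation}
For $i=\pi(j)$ this is \eqref{eq:pi}. Suppose that it holds for $i$. Then $i$ is active, as otherwise $R_i\ge\theta_i>R_j$ would contradict the choice of $j$. Next, $j$ is in the image of $\pi$, so $i$ does not dominate $j$. As $\theta_i>R_j\ge\theta_j$, this forces
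\[
x_i^*\le u_i'<u_j'\le c_j .
\]
By the definition of the ceiling, $x_i^*\le x_j^*$, and therefore $d_jx_i^*<1$. Consequently
\[
\Psi(R_j)\le d_j\delta_i=d_jx_i^*\Psi(R_i)<\Psi(R_i).
\]
Now \eqref{eq:pi} gives $\theta_{\pi(i)}>R_i>R_j$, and \eqref{eq:increase} gives $d_j\delta_{\pi(i)}\ge\Psi(R_j)$. This proves the claim.

The sequence eventually returns to $j$, where \eqref{eq:claim} contradicts $\theta_j\le R_j$.
\end{proof}

For $\sigma_{HC}$, Oren et al.\ \cite[Section 3.3]{numerical} search for $w_i$ in the range $[x_i^*,\,x_i^*(1+n_i+\zeta)]$. By \eqref{eq:mub}, its upper end is at most $c_i$. The two theorems therefore give the following.

\begin{cor}\label{cor:original}
For every attack graph, preference ordering and $\zeta>0$, the method with the targets of \cite{numerical} is reliable under $\sigma_{MB}$, $\sigma_{CB}$ and $\sigma_{HC}$. For the first two semantics, the positive starting weights are arbitrary. For $\sigma_{HC}$, they may be anywhere in, or below, the above ranges.
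\end{cor}

\subsection{Rate of Convergence}

If no argument is neglected, a weaker condition on the target suffices, and it yields an explicit rate. Here we consider sequences of exact steps without a tolerance. A \emph{round} is a block of consecutive steps which treats every argument at least once.

\begin{proposition}\label{prop:rate}
Suppose that the kernels are convex and that the target satisfies $q=\max_ix_i^*d_i<1$. From any starting weights, after $s\ge1$ rounds of exact steps, $|x_i-x_i^*|\le2q^{s/2}$ for all $i$.
\end{proposition}

\begin{proof}
Let $l^{(s)},u^{(s)}$ be the coordinatewise infimum and supremum of $x^*$ and of all degree vectors from the end of round $s$ onwards. Put $\delta^{(s)}=\max_i\big((u_i^{(s)})^{1/2}-(l_i^{(s)})^{1/2}\big)^2$, so that $\delta^{(0)}\le1$, and let $R_i=y_i(u^{(s)})/y_i(l^{(s)})$.

From the end of round $s+1$ onwards, each weight has been set by a step taken after round $s$. Since $\kappa_i\ge x_i^*y_i(x^*)\ge x_i^*y_i(l^{(s)})$, Lemma \ref{lem:basic} shows that $x_i^*y_i(l^{(s)})\le w_i\le x_i^*y_i(u^{(s)})$ at these times. Hence $x_i^*/R_i\le x_i\le x_i^*R_i$. By Lemma \ref{lem:hellinger},
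\[
\delta^{(s+1)}\le\max_ix_i^*\Psi(R_i)\le q\,\delta^{(s)} .
\]
Thus $\delta^{(s)}\le q^s$, and the result follows from $|x_i-x_i^*|\le2|\sqrt{x_i}-\sqrt{x_i^*}|$.
\end{proof}

Under $\sigma_{HC}$ with at most $\Delta$ attackers per argument, the targets \eqref{eq:mub} have $q\le\Delta/(\Delta+1)$. So $\lceil2(\Delta+1)\ln(2/\eps)\rceil$ rounds achieve absolute error $\eps<1$, regardless of the number of arguments.

\section{Non-termination}\label{sec:failure}

All steps in this section are exact, so each infinite run refutes reliability. Our h-categorizer examples are built from \emph{layered cycles}. Such a graph has layers indexed modulo $N$, where layer $i$ has $m_i$ arguments, and every member of layer $i+1$ attacks every member of layer $i$. If $W_i$ and $X_i$ are the total weight and total degree of layer $i$, then $X_i=W_i/(1+X_{i+1})$.

\subsection{Sharpness of the Bounds}

\begin{theorem}\label{th:sharp}
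Let $\lambda>1$ and $\zeta>0$. Under $\sigma_{HC}$, there are a graph, a target, a tolerance and a non-empty open set of starting weights from which treating the arguments in a fixed cyclic order is an infinite run. Either of the following can be required in addition.
\begin{enumerate}[label=(\alph*)]
\item The graph has spectral radius less than $2\lambda$, and each argument has at most three attackers.
\item The target is $\lambda$ times the minimal upper bounds for the ordering in which all arguments are tied.
\end{enumerate}
\end{theorem}

In case (b), all ceilings equal $1$ and $x_i^*(1+d_i)<\lambda$. The constants in Theorem \ref{th:radius}, Theorem \ref{th:separated} and Proposition \ref{prop:rate} are therefore all optimal. We derive the theorem from the following lemma.

\begin{lemma}\label{lem:layers}
Let $m_i\in\mathbb N$ and $s_i>0$ be sequences with odd period $p$, such that
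\[
s_i(1+s_{i+1})<m_i\ \text{ for all }i,\qquad\text{and}\qquad\prod_{i=1}^p\frac{2s_i}{1+s_i}>1 .
\]
Let $N$ be a sufficiently large odd multiple of $p$, and give each member of layer $i$ the target $s_i/m_i$. Then, for some tolerance and a non-empty open set of starting weights, treating the members of layers $0,1,2,\dots$ in turn is an infinite run.
\end{lemma}

\begin{proof}
The first hypothesis makes the target achievable. By the second, there is a positive $p$-periodic sequence with $v_i<\frac{2s_{i+1}}{1+s_{i+1}}v_{i+1}$ for all $i$. For $\tau>0$ put
\[
K_i=e^{\tau v_i},\quad U_i=s_iK_i,\quad L_i=s_i/K_i,\quad\alpha_i=U_i(1+L_{i+1}),\quad\beta_i=L_i(1+U_{i+1}).
\]
Fix $\tau$ so small that $\alpha_i,\beta_i<m_i$ and $K_i<(1+U_{i+1})/(1+L_{i+1})$. The latter is possible by comparing derivatives at $\tau=0$, and it implies
\begin{equation}\label{eq:overshoot}
s_i(1+U_{i+1})>\alpha_i\qquad\text{and}\qquad s_i(1+L_{i+1})<\beta_i .
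\end{equation}
Choose a tolerance $\eps<\min_i(1-1/K_i)$. Call layer $j$ \emph{high} if all of its weights exceed $\alpha_j/m_j$, and \emph{low} if all are below $\beta_j/m_j$.

Suppose that layers $i+1,\dots,i+N-1$ are alternately high and low, starting with either type, and that the weights in layer $i$ are arbitrary. Define $Z_{i+N}=X_i$, and going backwards let $Z_j=\alpha_j/(1+Z_{j+1})$ on high layers and $Z_j=\beta_j/(1+Z_{j+1})$ on low layers. By induction, $X_j\ge Z_j$ on high layers and $X_j\le Z_j$ on low layers. The alternating sequence equal to $U_j$ on high layers and $L_j$ on low layers obeys the same recursion as $Z_j$. Both sequences lie in $(0,M]$, where $M=\max_jm_j$. Their logarithms differ by at most $\ln(1+M)$ at $j=i+N-1$, and each further application of the recursion multiplies this bound by $M/(1+M)$. Hence, uniformly as $N\to\infty$,
\[
X_{i+1}\ge U_{i+1}-o(1)\ \text{ if layer $i+1$ is high},\qquad X_{i+1}\le L_{i+1}+o(1)\ \text{ if it is low}.
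\]

Now let $N$ be large, and suppose that layers $i,\dots,i+N-1$ alternate when the turn of layer $i$ begins. If layer $i$ is low, each of its members has degree at most $L_i/m_i+o(1)$ when selected. It thus has error above $\eps$, and it is unblocked as $\beta_i<m_i$. Its new weight is $\min\{1,s_i(1+X_{i+1})/m_i\}$, which exceeds $\alpha_i/m_i$ by \eqref{eq:overshoot}. If layer $i$ is high, each member has degree at least $U_i/m_i-o(1)$ when selected, so it is again eligible, and its new weight is below $\beta_i/m_i$.

In both cases layer $i$ changes type. As $N$ is odd, layers $i+1,\dots,i+N$ now alternate. The run therefore continues forever from any weights for which layers $0,\dots,N-1$ alternate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) For odd $p$, let $m_i=3$ if $p$ divides $i$, and $m_i=2$ otherwise. The layered cycle has spectral radius $2(3/2)^{1/p}$, which is below $2\lambda$ for large $p$. By diagonal dominance, there is a $p$-periodic sequence $z_i$ such that $2z_i+z_{i+1}$ equals $p$ when $p$ divides $i$, and $-1$ otherwise. Summing over a period gives $\sum_{i=1}^pz_i=\frac13$. For $s_i=1+tz_i$ we have
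\[
s_i(1+s_{i+1})=2+t(2z_i+z_{i+1})+O(t^2),\qquad\prod_{i=1}^p\frac{2s_i}{1+s_i}=1+\frac t6+O(t^2).
\]
So Lemma \ref{lem:layers} applies for small $t>0$.

(b) Take $p=1$, $m_i=m$ and $s_i=\lambda m/(1+m+\zeta)$. For large $m$ we have $s_i>1$ and $s_i(1+s_i)<m$, so the lemma applies again.
\end{proof}

\subsection{Selecting the Largest Error}

One might hope that these failures are due to a poor choice of order. We now show that the \emph{largest error strategy}, which always selects an eligible argument of largest error, can fall into such an order by itself.

\begin{theorem}\label{th:greedy}
Under $\sigma_{HC}$, there are a graph with $16$ arguments, a target, a tolerance and a non-empty open set of starting weights from which the largest error strategy runs forever, however ties are broken.
\end{theorem}

\begin{proof}
Take the layered cycle with five layers of three arguments, and add an unattacked argument $a_0$ which attacks all fifteen. Put $b=7/\sqrt{40}$ and let $\tau>0$ be small. Give $a_0$ the target $b-1$. Give every other argument the target $\xi_\tau$, the positive root of $\xi(b+3\xi)=1/(1+\tau)$. This target is achievable, and $\xi_0^2=8/45$. We take the weight of $a_0$ to have relative distance less than $\tau^2$ from $b-1$. For the other arguments, write
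\[
w_a=\frac{1+\tau f_a}{1+\tau},\qquad x_a=\xi_\tau(1+\tau e_a).
\]
The cap becomes $f_a\le1$, and the error of $a$ is $\tau|e_a|$. We find a periodic run in the limit $\tau\to0$, and then show that a neighbourhood of it traps the true run.

\medskip\noindent\emph{The linear model.} Put $\rho=8/15$. Linearising $w=k(x)$ gives, for $a$ in layer $i$,
\[
f_a=e_a+\frac\rho3\sum_{a'\text{ in layer }i+1}e_{a'} .
\]
If $F_i$ denotes the sum of $f$ over layer $i$, the unique solution is
\begin{equation}\label{eq:linear}
e_a=f_a+\sum_{s=1}^5(-1)^s\gamma_sF_{i+s},\qquad\gamma_s=\frac{\rho^s}{3(1+\rho^5)} .
\end{equation}
By the inverse function theorem, the true value of $e_a$ differs from \eqref{eq:linear} by $O(\tau)$, uniformly for bounded $f$. To five decimals, $(\gamma_1,\dots,\gamma_5)=(0.17042,\,0.09089,\,0.04848,\,0.02585,\,0.01379)$. Define $p_0,\dots,p_3$, $D$ and $Q$ by the linear equations
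\[
p_{j-1}=(1-\gamma_5)p_j,\quad D=p_1+p_2+p_3,\quad p_0=\frac1{1+\rho}+(\gamma_1+\gamma_3)D,\quad Q=(\gamma_1+\dots+\gamma_4)D .
\]
To three decimals, $(p_0,p_1,p_2,p_3)=(2.008,\,2.036,\,2.065,\,2.094)$ and $Q=2.079$. In particular,
\begin{equation}\label{eq:window}
p_2<Q<p_3 .
\end{equation}

\medskip\noindent\emph{A periodic run of the model.} Call a layer \emph{high} if its $f$-values are $(1,1,1)$, and \emph{low} if they are $(1-p_1,1-p_2,1-p_3)$. Start with layers $0,\dots,4$ high, low, high, low, high, and treat the layers cyclically. A high layer is made low in the order first, second, third member, and a low layer is made high in the reverse order. Lowering and raising phases thus alternate. We check that these changes are the exact steps of the model.

By \eqref{eq:linear}, decreasing one $f_a$ by $p$ decreases $e_a$ by $(1-\gamma_5)p$, and increases the other two $e$-values in its layer by $\gamma_5p$. Note that $\gamma_5p_j=p_j-p_{j-1}$. If all layers were high, every $e_a$ would be $1/(1+\rho)$. When layer $i$ is about to be lowered, exactly the layers $i+1$ and $i+3$ are low, so its $e$-values all equal $p_0$. They then evolve as
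\[
(p_0,p_0,p_0)\to(0,p_1,p_1)\to(p_2-p_1,\,0,\,p_2)\to(p_3-p_1,\,p_3-p_2,\,0).
\]
Each of these steps puts the selected argument on its target. In the next four phases, a step of size $p$ in layer $i+s$ decreases all three values by $\gamma_sp$, for a total decrease of $Q$. Raising layer $i$ then gives
\begin{align*}
(p_3-p_1-Q,\ p_3-p_2-Q,\ -Q)&\to(p_2-p_1-Q,\ -Q,\ p_2-Q)\\
&\to(-Q,\ p_1-Q,\ p_1-Q)\to(p_0-Q,\ p_0-Q,\ p_0-Q).
\end{align*}
By \eqref{eq:window}, each of these steps leaves the selected argument at its cap and strictly below its target, so it is exact too. Every step of the following four phases increases the three values, which return to $p_0$.

\medskip\noindent\emph{The run follows the strategy.} The selected argument is always unblocked. It has $|e_a|=p_{j-1}$ in the $j$th step of a lowering phase, and $|e_a|=Q$ in a raising phase. Within its layer this is strictly largest, apart from ties between the untreated members of a high layer, which are interchangeable.

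Consider another layer just before a step. If it is high, its values lie in $[p_0-Q,p_0)$, so they have modulus below $p_0$. If it is low, they lie in $(-Q,p_3-p_1]$, where $p_3-p_1<p_0$. Moreover, before the $j$th step of a lowering phase, the values in such a low layer are still due to fall by at least $\gamma_4(p_j+\dots+p_3)$. They are therefore at least
\[
-Q+\gamma_4(p_j+\dots+p_3)>-p_3+\gamma_5(p_j+\dots+p_3)=-p_{j-1}.
\]
So every argument in another layer has a strictly smaller error than the selected one.

\medskip\noindent\emph{Stability.} Say that $f$ is \emph{$\nu$-close} to a state of the periodic run if, after relabelling within layers, the coordinates with model value $1$ lie in $(1-\nu/10,1]$ and all others are within $\nu$ of their model values. The periodic run has finitely many states. Hence, for small $\nu$ and $\tau$, at a $\nu$-close state the true strategy selects the same argument as the model, or one interchangeable with it. Its error exceeds $\tau$, so $a_0$ is never selected.

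In a raising step, the argument is still strictly below its target at $f_a=1$, so its new value is exactly $1$. In a lowering step, layers $i+2$ and $i+4$ are high. Solving \eqref{eq:linear} for $e_a=0$ shows that the new value differs from that of the model by at most
\[
\frac{3(\gamma_1+\gamma_3)+\frac3{10}(\gamma_2+\gamma_4)+2\gamma_5}{1-\gamma_5}\,\nu+O(\tau)\le\tfrac34\nu+O(\tau).
\]
Fix $\nu$, and then take $\tau$ so small that this is below $\nu$. Every step now preserves $\nu$-closeness, so the run with tolerance $\tau$ is infinite. The permitted starting weights have non-empty interior.
\end{proof}

\subsection{Non-convex Kernels}

The targets \eqref{eq:mub} were proposed in \cite{analytic} for arbitrary kernels. Our last example shows that convexity cannot be dropped from Theorem \ref{th:separated}.

\begin{example}\label{ex:median}
Take arguments $a_0,\dots,a_3$ with $\varphi_0=0$ and
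\[
\varphi_i(x)=\med\{6x_0,\ 140x_{i+1},\ 12x_0\}\qquad(i=1,2,3),
\]
where $\med$ is the median and $x_4$ stands for $x_1$. These functions are kernels, and $d_1=d_2=d_3=12$. Let $a_0$ be preferred to the other three arguments, which are tied. For $\zeta=1$, the minimal upper bounds are $x^*=(\frac12,\frac1{28},\frac1{28},\frac1{28})$.

Start from $w=x^*$. The argument $a_0$ stays on its target. For the others, the scaled degrees $z_i=28x_i$ have target $1$ and satisfy
\[
z_i=\frac{28w_i}{1+\med\{3,5z_{i+1},6\}} .
\]
Table \ref{tab:cycle} shows the run of the largest error strategy, and each row can be checked by substitution. The only tie occurs in the first row, where the choice is irrelevant by symmetry. The last row is a rotation of the fifth, so the run is infinite for every tolerance below $5/13$.
\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
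\hline
$28(w_1,w_2,w_3)$&$(z_1,z_2,z_3)$&Selected next\\ \hline
$(1,1,1)$&$(1/4,\ 1/4,\ 1/4)$&$a_3$\\ \hline
$(1,1,4)$&$(1/4,\ 1/6,\ 1)$&$a_2$\\ \hline
$(1,6,4)$&$(1/6,\ 1,\ 1)$&$a_1$\\ \hline
$(7,6,4)$&$(1,\ 18/13,\ 2/3)$&$a_2$\\ \hline
$(7,4,4)$&$(7/6,\ 1,\ 24/41)$&$a_3$\\ \hline
$(7,4,7)$&$(21/13,\ 2/3,\ 1)$&$a_1$\\ \hline
$(4,4,7)$&$(1,\ 24/41,\ 7/6)$&$a_2$\\ \hline
\end{tabular}
\caption{The largest error strategy on Example \ref{ex:median}.}
\label{tab:cycle}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that the numerical method of \cite{numerical}, with its own targets and weight ranges and with sufficiently accurate bisections, terminates under all three semantics for every selection strategy. Continuity and monotonicity alone do not explain this. The h-categorizer has both properties, yet the method can fail for slightly larger targets, and a spectral radius of $2$ is the largest bound which excludes failure for all targets.

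For convex kernels, the failures can be avoided without learning the attack relation. Homogeneity gives $k(x^*)=x^*+t^{-2}\big(k(tx^*)-tx^*\big)$ for $0<t\le1$. One may therefore perform rounds of exact steps towards a target $tx^*$ small enough for Proposition \ref{prop:rate}, and extrapolate from the limiting weights. Under $\sigma_{HC}$, the choice $t=1/(2n)$ always suffices.

Several questions remain. First, our termination proofs use compactness. They give neither the required accuracy $\eta$ nor a bound on the number of steps for an arbitrary strategy. They are thus consistent with the failures reported in \cite{numerical}, where the accuracy and the number of calls were fixed. It would be useful to know whether the largest error strategy needs only polynomially many steps for the minimal upper bounds. Second, Theorem \ref{th:sharp} concerns the worst graph below a given spectral radius, and we do not know which individual graphs are reliable for all targets. Finally, it would be interesting to find analogous thresholds for semantics with support as well as attack.

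\end{document}
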